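# Maximum Flow and Assignment with Real Data in Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods solve network linear programs in almost-linear time when all the data are small integers. We remove this restriction from either the costs or the right-hand side. Consider a solvable network program with $m$ arcs in which one of these two vectors is real and the other is integral and bounded by $U$. We compute an exact primal-dual solution with an expected number $m^{1+o(1)}\log(2U)$ of arithmetic operations and comparisons. In particular, maximum flow with real capacities and assignment with real costs take $m^{1+o(1)}$ expected operations. The method follows a central path in long steps. Each step is carried out locally by minimizing an exponential penalty, with the help of known data structures for minimum-ratio cycles and cuts.

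**Keywords:** assignment problem, exponential penalty, interior point method, maximum flow, strongly polynomial algorithm

## 1. Introduction

Interior point methods now give the fastest algorithms for the main network flow problems, but their running times depend on how the data are scaled. Let

$$\mathcal P=\min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad \mathcal D=\max\{b^Ty\mid s=c-A^Ty,\ s\ge0\},$$

where $A$ is the incidence matrix of a directed graph with $n$ nodes, none isolated, and a set $E$ of $m$ arcs. The usual central path is defined by $x\circ s=t\mathbf 1$, where $\circ$ is the componentwise product. Working in the Karmarkar form, Sun and Zhang (2003) replaced this equation by $s=-t\log x$ and reached the resulting log-exponential trajectory by unconstrained minimization. They left open how to follow that trajectory, and they suggested that exponential smoothing might cope well with badly scaled data.

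In this paper we pursue the question of scaling for networks. Suppose that $\mathcal P$ is solvable, that one of $b,c$ is an arbitrary real vector, and that the other is integral with entries bounded by $U\ge1$. We solve $\mathcal P$ and $\mathcal D$ exactly in

$$m^{1+o(1)}\log(2U)$$

expected operations. We count arithmetic operations and comparisons on real numbers at unit cost, and we use no floor function.

For general graphs with real data, the best bounds known to us are, up to subpolynomial factors, $O(mn)$ for maximum flow (King, Rao and Tarjan (1994), Orlin (2013)) and $O(mn+n^2\log n)$ for assignment (Fredman and Tarjan (1987)). Dadush, Orlin, Sidford and Végh (2025) improved the first bound on structured networks. For the special case of shortest paths with real lengths, Fineman (2024) broke the $mn$ bound and started a series of improvements. The almost-linear algorithm of Chen et al. (2022), recently sharpened in arXiv:2612.21496, depends on the bit lengths of both vectors. Interior point methods with bounds independent of $b$ and $c$ go back to Vavasis and Ye (1996), but they have much higher polynomial cost.

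We do not follow the log-exponential trajectory itself. Our path comes from a logarithmic barrier, and an exponential penalty is used to move along it. With real data the path crosses many scales, so we cannot afford to visit every arc at every scale. Two new results avoid this:

- The real vector has representatives whose numbers of significant entries, summed over all scales, total $m^{1+o(1)}$ (Theorem 1).
- The path parameter can be doubled locally (Theorem 2). The work is charged to these entries and to the decrease of a single potential.

Several ingredients are borrowed. Discarding variables with large slack is due to Tardos (1985). Charging work to a decreasing barrier potential comes from the dynamic algorithms of van den Brand, Liu and Sidford (2023), Chen et al. (2024) and van den Brand et al. (2024). We use the data structures of the last two papers. Building a solution in small increments under an exponential penalty follows Young (2001).

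Both cases of our problem have the symmetric form

$$x\in d+L^\perp,\qquad s\in c+L,\qquad x\ge0,\quad s\ge0,\quad x^Ts=0. \tag{1}$$

Here $L$ is the cut space $\operatorname{im}A^T$ or the cycle space $\ker A$. From now on $c$ is the real vector and $d$ is the integral one. If the right-hand side is real, the flow plays the role of $s$. Passing between the two forms takes linear time with a spanning forest.

We assume that (1) is solvable and that $m$ is large. Let $S^*$ be the set of arcs $e$ with $x_e>0$ in some solution. For $S\subset E$, let $L_S$ be the projection of $L$ on $\mathbf R^S$. Call an instance *normalized* if $d$ has been rescaled so that $d\in m^{-5}\mathbf Z^m$ and $\|d\|_1\le1$. Total unimodularity gives the following properties.

**(P1)** Every vector $v$ in $L$ or $L^\perp$ is a nonnegative combination of $\{0,\pm1\}$-vectors of the same space whose signs conform to $v$.

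**(P2)** For $v\in L$ and $I\subset E$ there is $v'\in L$ with $v'_I=v_I$ and $\|v'\|_\infty\le\|v_I\|_1$.

**(P3)** A normalized instance has a solution $(x^*,s^*)$ with $m^{-6}\le x_e^*\le2$ for all $e\in S^*$.

For (P2), keep the terms in (P1) that meet $I$. For (P3), note that the vertices of the $x$-polyhedron have entries in $m^{-5}\mathbf Z\cap[0,1]$. Each $e\in S^*$ is positive at an optimal vertex, or at an optimal vertex plus a $0/1$ ray. Average these points.

**Proposition 1.** Suppose that $S^*$ can be found for normalized instances in $m^{1+o(1)}$ operations with probability at least $1/2$. Then (1), with $d$ integral and $\|d\|_\infty\le U$, can be solved with $x$ integral in $m^{1+o(1)}\log(2U)$ expected operations.

*Proof.* First let $U\le m+1$. We isolate a solution as in Gamarnik, Shah and Wei (2012). Put $\hat d=5m^2d+\xi$, where the $\xi_e$ are independent and uniform in $\{1,\dots,4m\}$. Every $\{0,\pm1\}$-vector $v$ with $d^Tv<0$ has $\hat d^Tv<0$. By (P1), a minimizer of $\hat d^Ts$ on $\{s\in c+L\mid s\ge0\}$ therefore minimizes $d^Ts$.

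The set of these minimizers is nonempty and bounded because $\xi>0$. If it is not a point, some $s_e$ is zero at one minimizer and positive at another. When the other entries of $\xi$ are fixed, at most one value of $\xi_e$ permits this. So the minimizer is unique with probability at least $3/4$.

Find $S^*$ for the normalized vector $m^{-5}\hat d$. By strict complementarity, a unique minimizer is the only $s\in c+L$ that vanishes on $S^*$, and a spanning forest yields it. Finding an integral $x\ge0$ in $d+L^\perp$ complementary to $s$ is a network feasibility problem with small integral data, which we solve by Chen et al. (2022). We check (1), and restart if the check fails or the operation budget is exceeded.

For general $U$, solve for $d^j=\lceil2^{-j}d\rceil$ with $j=\lceil\log_2U\rceil,\dots,0$. Given an integral solution $x$ for $d^j$, put
$$d'=2x-(2d^j-d^{j-1})\in d^{j-1}+L^\perp .$$
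Then $\|d'-2x\|_\infty\le1$. By the sensitivity theorem for totally unimodular programs (Schrijver (1986), Theorem 10.5), some solution $x'$ for $d'$ has $\|x'-d'\|_\infty\le m$.

Let $d''=\min\{d',m+1\}$ componentwise. Then $x'-d'+d''$ is a solution for $d''$, and it is positive wherever $d''\ne d'$. Hence every solution $(x'',s'')$ for $d''$ has $s''=0$ on those arcs, and $(x''+d'-d'',s'')$ is a solution for $d'$. Since $\|d''\|_\infty\le m+1$, the first case applies. □

Section 2 constructs sparse representatives of $c$. Section 3 shows how to follow the path and proves the main result, Theorem 3. Section 4 discusses what remains open.

## 2. Sparse data along the solution trajectory

The algorithm works in rounds. A round begins with a parameter $\theta\ge0$, a set $S$ of surviving arcs, and a vector $\sigma$ satisfying

$$\sigma\in\mathbf 1+\theta c_S+L_S,\qquad 0<\sigma_e\le2m^{10}. \tag{2}$$

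Initially $\theta=0$. Arcs may be discarded from $S$ but never return. This section uses nothing else about the path.

Fix $Q=m^{o(1)}$ with $Q\ge\log^3m$, large enough for Lemma 1 and Proposition 2 below. Put

$$J=\left\lfloor(\log m/\log Q)^{1/2}\right\rfloor,\qquad \Lambda=\lceil m^{20/J}\rceil,\qquad \rho=m^{-20}.$$

Then $Q\le\Lambda=m^{o(1)}$ and $Q^{O(J)}=m^{o(1)}$.

The first lemma says that a random representative is almost as sparse as any fixed one. Its proof adapts the tree constructions of Alon et al. (1995) and Mądry (2010).

**Lemma 1.** Let $M$ be the cut or cycle space of a multigraph with $N\le m$ arcs, and let $c'\in\mathbf R^N$. In $Nm^{o(1)}$ expected operations one can sample $c''\in c'+M$ with the following property. For each fixed $w\in c'+M$ and each fixed arc set $X$, the expected number of arcs $e$ with
$$|c''_e|>m\max_{e'\notin X}|w_{e'}|$$
is at most $Q|X|$.

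*Proof.* Treat each connected component separately. Given a spanning tree, let $c''$ be the member of $c'+M$ that vanishes on the tree (cut space) or off the tree (cycle space). It is computed in linear time.

Each remaining entry of $c''$ is a signed sum of entries of $w$ over a fundamental cycle or cut, respectively. In the first case a tree arc enters only the sums indexed by its fundamental cut. In the second case a non-tree arc enters only the sums indexed by its fundamental cycle. Every other arc enters one sum. It therefore suffices to sample a tree in which, for every arc, that cut or cycle has expected size $m^{o(1)}$. Put $R=2^{\sqrt{\log m}}$. Failure events of probability $O(m^{-5})$ can be ignored, since all sizes are at most $m$.

*Cycles.* Miller, Peng and Xu (2013) partition a graph in linear time so that each arc is cut with probability at most $1/R$. With high probability the clusters are spanned by trees of depth $O(R\log m)$. Contract these trees and repeat. With high probability $O(\sqrt{\log m})$ repetitions suffice. An arc survives $i$ repetitions with probability at most $R^{-i}$. If it is absorbed in the next one, its cycle has $O(R\log m)^{i+1}$ arcs. The expected size is thus $R\cdot O(\log m)^{O(\sqrt{\log m})}=m^{o(1)}$.

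*Cuts.* Give the arcs weights $\mu_e$, initially one. The *load* of a tree arc is the weight of its fundamental cut, and other arcs have load zero. We recursively make the expected load of each $e$ at most $m^{o(1)}\mu_e$.

On a graph with $n'$ nodes, first apply the sampling of Benczúr and Karger (2015). It leaves $N'=O(n'\log m)$ arcs and preserves each weight in expectation. With high probability it preserves every cut within a factor two. So we may work in the sampled graph.

For any arc lengths, the algorithm of Abraham and Neiman (2019) finds in near-linear time a spanning tree in which the $\mu$-weighted sum of the distances between the ends of the arcs is at most $\gamma=O(\log^2m)$ times the $\mu$-weighted sum of the lengths. (Weights are handled by duplicating arcs.) Start with $p=\mathbf 1$ and use the lengths $(p_e/\|p\|_1+1/N')/\mu_e$. The relative loads $r_e=\operatorname{load}(e)/\mu_e$ then satisfy
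$$\sum_e r_e\left(p_e/\|p\|_1+1/N'\right)\le2\gamma .$$
At most $N'/R$ arcs have $r_e>2\gamma R$. Call them heavy. Multiply $p_e$ by $1+r_e/(2\gamma R)$ on the other arcs, and repeat $\lceil R\log m\rceil$ times.

Each repetition multiplies $\|p\|_1$ by at most $1+1/R$. Since $1+a\ge2^a$ on $[0,1]$, the average of $r_e$ over these trees is $O(\gamma)$, provided we count zero whenever $e$ is heavy. Choose one of the trees uniformly. If it has no heavy arc, return it.

Otherwise, mark the ends of the heavy arcs and the branch nodes of the subtree spanning them. From each path between consecutive marked nodes remove an arc of least load. This removes all heavy arcs and leaves a forest with $O(N'/R)$ components, each containing one marked node. For a forest arc $e$, let $D_e$ be the part of its component that $e$ separates from the marked node. The only tree arcs leaving $D_e$ are $e$ and possibly one removed arc of no larger load. Hence $\mu(\partial D_e)\le2\operatorname{load}(e)$.

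Contract the forest and complete the tree recursively. The final fundamental cut of a forest arc $e$ lies in the union of $\partial D_e$ and the fundamental cuts of the recursively chosen arcs in $\partial D_e$. So a bound $Q'$ on expected relative loads in the contracted graph gives the bound $O(\gamma)(1+Q')$. The recursion has depth $O(\sqrt{\log m})$, which proves the claim. □

For $I\subset E$ define
$$L(I)=\{v\in L+\mathbf R^{E\setminus S}\mid \operatorname{supp}v\subset I\}.$$
Its discarded coordinates are free. On $I\cap S$ it is the cut or cycle space of a minor. For cuts, we delete the discarded arcs and contract $S\setminus I$. For cycles, we contract the discarded arcs and delete $S\setminus I$.

Discarding one arc raises the dimension of $L(I)$ by at most one. The *price* of the discard is the least support size of a new vector of $L(I)$, or zero if there is none.

**Lemma 2.** For fixed $I$, the total price of any sequence of discards is $O(|I|\log^2m)$.

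*Proof.* Discarding an arc of $I$ has price at most one. Consider the other discards.

For cuts, such a discard can only split a node of the minor in two. The cut around either part generates the new space. So the price is at most the number of ends of arcs of $I$ in the part that has fewer of them. Each end is charged $O(\log m)$ times.

For cycles, a discard identifies two nodes. If they lie in different components of the minor, the price is zero. Otherwise it is at most their distance. At any time, the future identifications of the first kind form a forest on the current components. Performing all of them at the outset therefore shortens none of the distances in question. Let $H$ be the resulting initial graph.

We count the identifications at distance at least $g$. Put $p=2\lceil\log_2(2m)\rceil+2$. If $g<5p$, we use the fact that at most $|I|$ prices are positive. Otherwise let $r=\lfloor g/(5p)\rfloor$. In the components of $H$ of diameter at least $g$, choose a maximal set of centers at pairwise distance greater than $2r$. Their balls of radius $r$ are disjoint, so there are at most $|I|/r$ centers.

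For each counted identification, draw an edge between the centers nearest to its two nodes. This auxiliary multigraph has no cycle of length at most $p$. Indeed, the last identification on such a cycle would occur at distance at most $4rp<g$. A graph of minimum degree three on at most $2m$ nodes has a cycle of length at most $p$. Hence the auxiliary graph has at most $2|I|/r$ edges.

Thus $O(|I|\log m/g)$ prices are at least $g$. Summing over $g\le m$ gives the bound. □

We maintain a representative $\tilde c\in c+L+\mathbf R^{E\setminus S}$, taken to be zero on discarded arcs. Put $m_j=m/\Lambda^j$, and let $J_1\le J$ be the first index with $m_{J_1}<1$. Each level $j<J_1$ has a set $I_j$ of at most $m_j$ arcs and a threshold $\tau_j$. Initially $\tilde c=c$, $I_0=E$, and all levels are marked. The following procedure is run once per round.

**Algorithm 1**

**Step 1** Set $j:=0$.

**Step 2** If level $j$ is marked or $\theta\tau_j>\rho$, *rebuild* it as follows. Apply Lemma 1 to $\tilde c$ on $I_j$, with the space $L(I_j)$, independently $3\lceil\log_2m\rceil$ times. For each outcome, let $I_{j+1}$ consist of the $\lfloor m_{j+1}\rfloor$ arcs of $I_j$ with largest $|\tilde c_e|$, and let $\tau_j$ be the largest $|\tilde c_e|$ on the rest of $I_j$. Keep the outcome with least $\tau_j$. Unmark level $j$ and mark the next level.

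**Step 3** If $\theta\tau_j>\rho$, return $\theta^+=2\theta$ and the *list* $I_j\cap S$. Otherwise, if $j+1<J_1$, increase $j$ and go to Step 2.

**Step 4** Let $\tau=\max_j\tau_j$. If $\tau=0$, announce termination. Otherwise return $\theta^+=2\rho/\tau$ and an empty list. Such a round is a *jump*.

**Theorem 1.** Suppose that (2) holds in every round, and that the next round uses the parameter $\theta^+$. Put $a=\theta^+-\theta$.

(i) We have $\theta^+\ge2\theta$. Moreover $|a\tilde c_e|\le m^{13}$ on listed arcs and $|a\tilde c_e|\le2\rho$ on all other arcs. At termination, $c_S\in L_S$.

(ii) With probability $1-o(1)$, the number of rounds, the total length of the lists and the total work of Algorithm 1 are $m^{1+o(1)}$. The discards may depend on earlier outputs.

*Proof.* When level $j$ is examined, $\theta|\tilde c_e|\le\rho$ outside $I_j$. The vector $v=\theta\tilde c_S-(\sigma-\mathbf 1)$ lies in $L_S$ and is bounded by $3m^{10}$ outside $I_j$. By (P2), some $v'\in L_S$ agrees with $v$ outside $I_j$ and has $\|v'\|_\infty\le3m^{11}$. Since $v-v'\in L(I_j)$,

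$$\operatorname{dist}_\infty\big(\theta\tilde c_{I_j},L(I_j)\big)\le m^{12}. \tag{3}$$

Lemma 1 with $X=\emptyset$ gives the bound $m^{13}$. The other assertions of (i) follow directly from Steps 3 and 4.

Put $h=m_{j+1}/(2Q)$. Call a rebuild of level $j$ *good* if
$$\tau_j\le m\max_{e\in I_j\setminus X}|w_e|\quad\text{for all }w\in\tilde c_{I_j}+L(I_j)\text{ and all }X\text{ with }|X|\le h .$$
Apply Lemma 1 and Markov's inequality to a pair $(w,X)$ that minimizes the right-hand side. Each trial is good with probability at least $1/2$, whatever happened earlier. So the first $m^2$ rebuilds are all good with probability at least $1-1/m$. Assume this.

Consider a period during which $I_j$ is fixed. Suppose that level $j$ is rebuilt in round $i$ with threshold $\tau$, and that it is next rebuilt in round $i'$. Then $\theta_{i'}\tau>\rho$. Suppose it is also rebuilt in a round $i''\ge i'+40\log_2m$ of the same period. Then $\theta_{i''}>m^{20}/\tau$. By (3), in round $i''$ there is a representative $w$ with $\|w\|_\infty<\tau/m$.

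All changes of $\tilde c$ since round $i$ lie in the space $L(I_j)$ of round $i''$. That space is spanned by the space of round $i$ together with one new vector of least support for each intervening discard. If the total price of these discards were at most $h$, we could change at most $h$ entries of $w$ and obtain a representative for round $i$. This would contradict goodness.

Hence every $O(\log m)$ consecutive rebuilds consume a price greater than $h$. By Lemma 2, a period contains $O(\Lambda Q\log^3m)$ rebuilds. A new period begins only when level $j-1$ is rebuilt. So level $j$ is rebuilt $O(\Lambda Q\log^3m)^{j+1}$ times, and the sum of $m_j$ over all rebuilds of all levels is
$$m\Lambda Q^{O(J)}=m^{1+o(1)} .$$
This bounds the lists. It also bounds the rounds, because a round without a rebuild either terminates or is followed by a round with one.

It remains to construct the minors. For cycles we use union-find on the discarded arcs. For cuts we maintain the components of each $S\setminus I_j$ by the method of Holm, de Lichtenberg and Thorup (2001), at polylogarithmic amortized cost per update. A rebuild then costs $m_jm^{o(1)}$ in expectation, and Markov's inequality gives the work bound. □

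## 3. An unconstrained approach for following the trajectory

We use the data structures of Chen et al. (2024, Section 3) for cycles and of van den Brand et al. (2024, Definition 5.2 and Theorem 5.4) for cuts, in the following form.

**Proposition 2.** Let $0<\delta\le1$ and $1/\delta=m^{o(1)}$. There is a deterministic data structure that stores lengths $\bar\ell\in[m^{-40},m^{40}]^S$, a polynomially bounded gradient $\bar g$, and an implicit vector $z\in L_S$, initially zero. One may read $z_e$, reset $(\bar\ell_e,\bar g_e)$, discard an arc, or call $\mathrm{Move}(q)$ with $1/m\le q\le1$. This call does one of two things:

- It *certifies* that $|\bar g^Tv|\le q\|\bar\ell\circ v\|_1$ for all $v\in L_S$.
- It *moves* $z$ by some $v\in L_S$ with $\|\bar\ell\circ v\|_1\le\delta$ and $\bar g^Tv\le-q\delta/Q$.

After a move it reports some arcs, which must then be reset. On every other arc, $\bar\ell_ez_e$ has changed by at most $\delta$ since the last reset. The total number of reports is at most twice the number of moves. Any $N$ operations cost $(m+N)m^{o(1)}$, and $Q$ does not depend on $\delta$.

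**Remark 1.** Under adaptive arc updates, the cited structures maintain a cycle or cut whose ratio $\bar g^Tv/\|\bar\ell\circ v\|_1$ is within a factor $m^{o(1)}$ of the minimum. They move along it and detect changed arcs. Three adjustments give Proposition 2.

First, restart after every $m$ operations. Second, run detection at threshold $\delta/2$, and pass on a detected arc (at a restart, any arc) only if it has changed by at least $\delta/2$ since its reset. Third, keep a discarded arc with length $m^{-50}$ and gradient zero. By (P2), every $v\in L_S$ then extends to a vector of $L$ of at most twice the length.

Let $F$ be a function and let $\ell$ be lengths that depend on the point. We say that the stored data *fit* $(F,\ell)$ if
$$|\bar\ell_e/\ell_e-1|\le1/10,\qquad |\bar g_e-\partial_eF|\le q\bar\ell_e/(2Q),$$
both at the current point and along the next move. In that case a move lowers $F$ by at least $q\delta/(2Q)$, and a certificate implies

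$$|\nabla F^Tv|\le2q\|\ell\circ v\|_1\qquad(v\in L_S). \tag{4}$$

We fix the parameters
$$\beta=\log^{-2}m,\qquad \eta=\frac1{200Q},\qquad C_0=(500Q)^J,\qquad q_1=\frac{\eta}{20C_0},$$
$$C=\frac{10QC_0}{q_1},\qquad q_0=\frac\eta{4C},\qquad \delta=\frac{q_0}{Q\Lambda^5}.$$
All of them and their reciprocals are at most $m^{o(1)}$.

We first describe the correction made within one round. During it, $S$ and weights $\omega\in[m^{-10},m^7]^S$ are fixed. We multiply each coordinate by $\omega_e$, so that $L_S$ becomes $T=\omega\circ L_S$. One copy of the data structure is reserved for corrections. Between corrections it holds length one and gradient zero in these coordinates.

The input is a vector $u^0$ with $k$ listed entries bounded by $m^{20}$. Its other entries are bounded by $m^{-12}$ and are never read. The *displacement* is $u^0$ plus the change of $z$ since the round began. An arc is *touched* if it is listed or has been reported in this round. Thus an untouched arc has displacement $O(\delta)$. The displacement of a touched arc can be read to accuracy $O(\delta)$, using the value of $z_e$ saved at its last reset before the round.

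Our aim is to make the displacement almost as good as an unknown nonnegative member of $u^0+T$. We use the penalty
$$f(w)=\exp(-w)-1+w\ge0,$$
which satisfies $|w|\le f(w)+1$ and $\exp(-w)\le2f(w)+2$. For $Z\ge1$, call $u$ *$(\nu,Z)$-sparse* if
$$\sum_e\min\{1,|u_e|\}\le\nu,\qquad \sum_ef(u_e/Z)\le\nu .$$
Such a vector satisfies

$$\|u\|_1\le2Z\nu,\qquad u_e\ge-Z\log(2\nu+2). \tag{5}$$

The next procedure takes the current displacement $u$, a width $Z$ and a tolerance $q$.

**Algorithm 2**

**Step 1** Read estimates $\bar u_e$ on the touched arcs, and put $\bar u_e=0$ elsewhere. Set $B:=\{e\mid|\bar u_e|\ge1\}$ and $\lambda:=0$. From now on let $v$ denote $\lambda u$ plus the change of $z$ since this step, and put
$$w=v/Z,\qquad F(v)=\sum_ef(w_e),\qquad \ell_e=\frac{1+\exp(-w_e)}{\Lambda^2Z}+\mathbf 1_{\{e\notin B\}}.$$
A reset stores $\ell_e$ and $\partial_eF$ at the estimated value of $v_e$. Reset all touched arcs.

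**Step 2** Call $\mathrm{Move}(q)$, resetting the reported arcs, until it returns a certificate.

**Step 3** Increase $\lambda$ to the next multiple of some $\delta Z/|\bar u_e|$, or to $1$ if that comes first, and reset the arcs concerned. If $\lambda<1$, go to Step 2. Otherwise stop. The new displacement is $v$.

Exponentials are needed only to accuracy $m^{-O(1)}$, so each takes polylogarithmically many operations.

**Lemma 3.** Let $1\le Z\le\Lambda^J$, $q_1\le q\le1/100$ and $1\le\nu\le m^3$. Suppose that $u$ is $(\nu,\Lambda Z)$-sparse and that $u+T$ contains a vector $u^*\ge0$ with $\|u^*\|_1\le\nu$. Then the output $v\in u+T$ is $(5Q\nu/q,Z)$-sparse, and
$$F(v)\le\|u^*\|_1+20q\nu .$$
The number of operations is at most $m^{o(1)}$ times the sum of $\nu$ and the number of arcs touched earlier in the round.

*Proof.* Each $w_e$ is always within $O(\Lambda^2\delta)$ of the value used for its stored data, that value being zero on untouched arcs. The gradient error is therefore $O(\Lambda^4\delta)\bar\ell_e$, and the data fit $(F,\ell)$.

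At the end of Step 2 put $G=\nabla F^Tu$ and $R=\|\ell\circ u\|_1$. Since $u^*\ge0$,
$$\nabla F^Tu^*+2q\|\ell\circ u^*\|_1\le\sum_eu_e^*\left[\frac{1-\exp(-w_e)}Z+\frac{2q(1+\exp(-w_e))}{\Lambda^2Z}+2q\right]\le(1+4q)\|u^*\|_1 .$$
Applying (4) to $u-u^*\in T$ gives

$$G\le(1+4q)\|u^*\|_1+2qR. \tag{6}$$

To bound $R$, let $P_\pm=\sum_e\exp(-w_e)\max\{\pm u_e,0\}/Z$. By (5),
$$\|u\|_1/Z\le2\Lambda\nu,\qquad P_-\le4\Lambda\nu+2\Lambda F\log(2\nu+2).$$
The identity $G=\sum_eu_e/Z-P_++P_-$ gives $P_+\le2\Lambda\nu+P_--G$. Also $\sum_{e\notin B}|u_e|\le2\nu$. Hence
$$R\le2\nu+\Lambda^{-2}(2\Lambda\nu+P_++P_-)\le3\nu+F-G/\Lambda^2 .$$
If $R\le3\nu+F$, we use (6). Otherwise the last inequality gives $G\le-q(R-3\nu-F)$. In both cases

$$G+qR\le(1+4q)\|u^*\|_1+3q(3\nu+F). \tag{7}$$

During Step 3 each $w_e$ changes by $O(\delta)$, so $\partial_eF$ changes by at most $q\ell_e$. Thus $F$ rises by at most $G+qR$ times the increment of $\lambda$.

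Let $W$ be the sum of all rises so far. Since $F$ starts at zero and moves lower it, $F\le W$ at all earlier times. Summing (7) gives
$$W\le\|u^*\|_1+13q\nu+3qW .$$
Therefore $W\le2\nu$ and $W\le\|u^*\|_1+20q\nu$. In particular, the lengths stay in the range allowed by Proposition 2.

Since $F\ge0$, there are at most $4Q\nu/(q\delta)$ moves, of total length at most $4Q\nu/q$. Arcs outside $B$ have length at least one. So
$$\sum_e\min\{1,|v_e|\}\le|B|+\sum_{e\notin B}|u_e|+4Q\nu/q\le2\nu+4Q\nu/q\le5Q\nu/q .$$
Finally, Step 3 makes at most $2\Lambda\nu/\delta$ resets, plus $O(1)$ for each previously touched arc. □

For constant $q$, the width falls by the factor $\Lambda$ while $\nu$ grows only by $O(Q)$. This is why the procedure can be iterated.

**Theorem 2.** Suppose that $u^0+T$ contains a vector $u^*\ge0$, and that $K=k+1+\|u^*\|_1\le m^2$. Without knowing $u^*$ or $K$, one can reach a displacement $u\in u^0+T$ with

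$$\sum_ef(u_e)\le\|u^*\|_1+\eta K,\qquad \|u\|_1\le CK. \tag{8}$$

The number of operations, counting each call to the data structure as one, is $Km^{o(1)}$.

*Proof.* The vector $u^0$ is $(K,\Lambda^J)$-sparse, since $f(w)\le|w|$ on $[-1,1]$. Run Algorithm 2 with $q=1/100$ and $Z=\Lambda^{J-1},\dots,\Lambda,1$. By Lemma 3 the result is $(C_0K,1)$-sparse, and hence $(C_0K,\Lambda)$-sparse. Run it once more with $Z=1$ and $q=q_1$. Lemma 3 and (5) give (8). Every touched arc is listed or reported, so the operation count also follows. □

We now define the path for a normalized instance. Let
$$\varphi(\sigma)=\frac1\sigma-\log\sigma,\qquad \chi(\sigma)=-\varphi'(\sigma)=\frac1\sigma+\frac1{\sigma^2}.$$
The path consists of the points $\sigma\in\mathbf 1+\theta c_S+L_S$ for which $\chi(\sigma)$, extended by zero, lies in $d+L^\perp$. The function $1/\chi$ is increasing, $1$-Lipschitz and smaller than $\sigma$. By integration, if $y=\chi(\sigma)r\ge-1/2$, then $\sigma+r>0$ and

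$$\varphi(\sigma+r)-\varphi(\sigma)\le-\log(1+y),\qquad |\varphi(\sigma+r)-\varphi(\sigma)|\le2|y|. \tag{9}$$

With $(x^*,s^*)$ from (P3), define the potential
$$\Phi(\sigma)=\sum_{e\in S}\big(x_e^*\sigma_e+\varphi(\sigma_e)\big)-14\,|E\setminus S|\log m .$$

A second copy of the data structure is used for centering. The vector $\sigma$ is the sum of $\mathbf 1$, the increments $a\tilde c$ of all rounds so far, and the two implicit vectors. We record only the listed entries of the increments. During the first $m^2$ rounds we can therefore read $\sigma_e$ with error at most $2m^{-18}$.

To *refresh* an arc, read a value $\bar\sigma_e$. If $\bar\sigma_e>m^{10}$, discard the arc. Otherwise put $\bar x_e=\chi(\bar\sigma_e)$ and $\omega_e=\bar x_e/\beta$, and reset the arc in both copies. The centering copy gets length $\bar x_e$ and gradient $x_e^*-\bar x_e$. The unknown $x^*$ is replaced here by $d$ on all arcs, including discarded ones. This changes no product $\bar g^Tv$ with $v\in L$.

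**Algorithm 3**

**Step 1** Set $S:=E$, $\sigma:=\mathbf 1$ and $\theta:=0$. Refresh all arcs.

**Step 2** Call $\mathrm{Move}(q_0)$ on the centering copy, refreshing the reported arcs, until it returns a certificate.

**Step 3** Run Algorithm 1. If it announces termination, output $S$.

**Step 4** Apply Theorem 2 to $u^0=a\,\omega\circ\tilde c_S$. This changes each $\sigma_e$ by $u_e/\omega_e$. Set $\theta:=\theta^+$, refresh the touched arcs, and go to Step 2.

A round consists of Steps 3 and 4 and the following Step 2. As long as $\Phi\le m^3$ and $\|\sigma\|_\infty\le m^{14}$, we have

$$\Phi\ge-14m\log m,\qquad x_e^*\sigma_e+1/\sigma_e\le2m^3. \tag{10}$$

By (P3), no arc of $S^*$ is then discarded, and a discard does not raise $\Phi$. The weights $\omega_e$ also lie in the required range.

Outside Step 4 we have $\bar x_e|\sigma_e-\bar\sigma_e|\le4\delta$, even along a move. Hence $|\chi(\sigma_e)/\bar x_e-1|\le5\delta$. It follows that (2) holds and that the centering data fit $(\Phi,\chi(\sigma))$. By the duality of the $1$-norm and the $\infty$-norm, the certificate in Step 2 gives a vector $\tilde x$ with

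$$\tilde x\in d+L^\perp,\qquad \tilde x_{E\setminus S}=0,\qquad |\tilde x_e-\bar x_e|\le q_0\bar x_e\quad(e\in S). \tag{11}$$

In Step 4 we compare with $u^*=a\,\omega\circ s_S^*$, which is a nonnegative member of $u^0+T$. As before, put $K=k+1+\|u^*\|_1$. The next lemma shows that the progress of one round pays for the next.

**Lemma 4.** Suppose that a round starts with $S^*\subset S$, $\Phi(\sigma)\le m^2$ and $K\le m^2$. Let $\sigma^+$ and $\tilde x^+$ be the vectors at its end, and put
$$g=\Phi(\sigma)-\Phi(\sigma^+)+2\beta\eta K .$$
Then $g\ge0$, no arc of $S^*$ is discarded, and centering makes at most $2Qg/(q_0\delta)$ moves. Moreover,

$$a(\tilde x^+)^Ts^*\le13Qg+\beta\eta K. \tag{12}$$

*Proof.* Let $r_e=u_e/\omega_e$ and $y_e=\chi(\sigma_e)r_e$. By (8), $u_e\ge-O(\log m)$, so $\beta u_e\ge-1/4$. Also $|y_e-\beta u_e|\le q_0\beta|u_e|$. Since $r\in as_S^*+L_S$ and $(x^*)^Ts^*=0$,
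$$(x^*)^Tr=\tilde x^Tr-a\tilde x^Ts^* .$$
Comparing derivatives on each side of zero shows that $\beta w-\log(1+\beta w)\le\beta f(w)$ whenever $\beta w\ge-1/2$. From (8), (9) and (11) we obtain
$$\begin{aligned}\Phi(\sigma+r)-\Phi(\sigma)&\le\sum_e\big[\beta u_e-\log(1+\beta u_e)\big]+3q_0\beta\|u\|_1-(1-q_0)\beta\|u^*\|_1\\&\le\beta\eta K+4q_0\beta CK=2\beta\eta K .\end{aligned}$$

We also have $\|\sigma+r\|_\infty\le m^{14}$, so (10) applies for the rest of the round. The refreshes and moves only lower $\Phi$, by at most $g$ in total. This proves everything except (12).

Write $\chi_e^+=\chi(\sigma_e^+)$. On the arcs that survive the round, put
$$D_e=\varphi(\sigma_e)-\varphi(\sigma_e^+)+\chi_e^+(\sigma_e-\sigma_e^+),\qquad V_e=|\varphi(\sigma_e)-\varphi(\sigma_e^+)| .$$
Then $D_e\ge0$ by convexity, and $\chi_e^+|\sigma_e-\sigma_e^+|\le D_e+V_e$.

The discarded arcs contribute nonnegatively to $\Phi(\sigma)-\Phi(\sigma^+)$. On the others, $\sigma^+-\sigma$ differs from $as^*$ by the projection of a vector of $L$, and $|\tilde x_e^+-\chi_e^+|\le3q_0\chi_e^+$. Therefore
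$$\begin{aligned}\Phi(\sigma)-\Phi(\sigma^+)&\ge a(\tilde x^+)^Ts^*+\sum_e\big[(\tilde x_e^+-\chi_e^+)(\sigma_e-\sigma_e^+)+D_e\big]\\&\ge a(\tilde x^+)^Ts^*-3q_0\sum_eV_e .\end{aligned}$$
By (9), the correction contributes at most $3\beta CK$ to $\sum_eV_e$. Each centering move contributes at most $2\delta$. Thus $3q_0\sum_eV_e\le3\beta\eta K+12Qg$, and (12) follows. □

**Theorem 3.** Let $A$ be the incidence matrix of a directed graph with $m$ arcs and no isolated nodes, and let $\mathcal P$ have an optimal solution. Suppose that one of $b,c$ is real and the other is integral with entries of absolute value at most $U$, where $U\ge1$. There is a randomized algorithm that always returns exact optimal solutions of $\mathcal P$ and $\mathcal D$. Its expected number of arithmetic operations and comparisons is $m^{1+o(1)}\log(2U)$.

*Proof.* By Proposition 1 it suffices to analyze Algorithm 3 on a normalized instance. Assume the event in Theorem 1(ii). Attach the index $i$ to the quantities of round $i$, and let $\Phi_i$ be the potential at its start. The potential is initially at most $3m$. So the first centering makes $m^{1+o(1)}$ moves, and $\Phi_1\le3m$.

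In a jump,
$$a\tilde x^Ts^*=a(\tilde x-x^*)^T\tilde c\le2\rho m^8,$$
so $\|u^*\|_1\le1$. The first round is a jump, unless the algorithm terminates at once.

If round $i+1$ is not a jump, then $a_{i+1}=\theta_{i+1}\le2a_i$. By (11) and (12),
$$\|u_{i+1}^*\|_1\le39Qg_i/\beta+3\eta K_i .$$
Since $g_i\ge0$ and $(78Q+3)\eta\le1/2$, in both cases
$$K_{i+1}\le k_{i+1}+2+\frac{39Q}\beta(\Phi_i-\Phi_{i+1})+\frac12K_i .$$
Summing, and using (10) and Theorem 1, we get

$$\sum_{j\le i+1}K_j\le2\sum_{j\le i+1}(k_j+2)+\frac{78Q}\beta(\Phi_1-\Phi_{i+1})\le m^{1+o(1)} . \tag{13}$$

We also have $\Phi_{i+1}\le3m+2\beta\eta\sum_{j\le i}K_j$. Hence the hypotheses of Lemma 4 hold in round $i+1$, and by induction they hold in every round.

By (13) and Theorem 2, all corrections together use $m^{1+o(1)}$ operations. The sum of the $g_i$ is $m^{1+o(1)}$ as well, and this bounds the centering moves. Proposition 2 and Theorem 1 give the total work.

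At termination $c_S\in L_S$. So $c^Tx$ is constant on the vectors $x\in d+L^\perp$ supported in $S$. One of these is $x^*$. Another is the vector $\tilde x$ of (11), which is therefore optimal and is positive on all of $S$. Hence $S=S^*$. □

**Corollary 1.** On a graph with $m$ arcs and no isolated nodes, each of the following can be solved exactly in $m^{1+o(1)}$ expected operations:

(i) maximum flow and minimum $s$–$t$ cut with real capacities;

(ii) minimum-cost bipartite perfect matching with real costs;

(iii) minimum-cost circulation with finite capacities, when either the costs or the capacities are polynomially bounded integers and the others are real.

*Proof.* Consider an arc $(i,j)$ of capacity $h$. Replace it by a new node of demand $h$, an arc from $i$ to that node with the original cost, and an arc from $j$ to it with cost zero. Add $h$ to the supply of $j$. This puts (iii) in the form $\mathcal P$. For (i), give all arcs cost zero and add a return arc of cost $-1$ and sufficiently large capacity. The cut is read from the residual graph. For (ii), test feasibility by (i) and use the integrality of $x$ in Proposition 1. □

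For transportation problems we can now reach any point of the log-exponential trajectory, with work independent of both $c$ and $t$.

**Corollary 2.** Let $\mathcal P$ be a transportation problem with real costs, polynomially bounded integral supplies and demands, and a positive feasible point. For $t>0$, let $x(t)$ be defined by $Ax=b$ and $c-A^Ty=-t\log x$. For every fixed $\gamma$, a point within $m^{-\gamma}$ of $x(t)$ can be found with high probability in $m^{1+o(1)}$ expected operations.

*Proof.* Compute an optimal pair $(x^*,s^*)$. The point $x(t)$ minimizes
$$\psi(x)=(s^*)^Tx/t+\sum_ex_e\log x_e$$
on the feasible set. There the second term is bounded in absolute value by some $H=m^{O(1)}$, and $\psi$ is $m^{-O(1)}$-strongly convex. Since $\psi(x(t))\le\psi(x^*)$, the arcs with $s_e^*>Mt$ carry at most $2H/M$ in total. Remove these arcs.

Decompose $x^*-x(t)$ by (P1), and add to $x(t)$ the terms that meet removed arcs. The result is feasible and vanishes on the removed arcs. Each coordinate changes by at most $2H/M$, and $(s^*)^Tx$ does not increase. So the removal raises $\min\psi$ by at most $m^{O(1)}M^{-1/2}$.

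Take $M$ to be a sufficiently large power of $m$. The remaining problem has polynomially bounded data. Chen et al. (2022, Section 10) solve such entropy-regularized problems to inverse-polynomial accuracy in $m^{1+o(1)}$ time with high probability. Strong convexity turns the error in value into the stated distance. □

## 4. Concluding remarks

We have shown that arbitrary scaling of one data vector of a network program costs only a subpolynomial factor over linear time. The sparse representatives identify the arcs that matter at each scale. The exponential penalty turns a change on those arcs into a long interior step without visiting the rest of the graph.

Three limitations remain. First, one of the two data vectors must be integral, because the lower bound in (P3) is what makes discarding safe. We do not obtain an almost-linear bound when costs and capacities are both real. Second, the Karmarkar form with an incidence matrix is the minimum mean cycle problem. Its normalizing equation is not a network constraint, so Theorem 3 does not cover it. Third, the algorithm is randomized in Proposition 1 and Lemma 1, and its subpolynomial factors are large. We make no claim about practical performance.

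## References

Abraham, I. and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM J. Comput.*, 48, 2019.

Alon, N., R. M. Karp, D. Peleg and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 24, 1995.

Benczúr, A. A. and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM J. Comput.*, 44, 2015.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. arXiv:2407.10830, 2024.

van den Brand, J., Y. P. Liu and A. Sidford. Dynamic maxflow via dynamic interior point methods. *Proc. STOC*, 2023.

Chen, L., R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. *Proc. STOC*, 2024. arXiv:2311.18295.

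Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*, 2022. arXiv:2203.00671.

Dadush, D., J. B. Orlin, A. Sidford and L. A. Végh. From incremental transitive cover to strongly polynomial maximum flow. Preprint, 2025.

Fineman, J. T. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. *Proc. STOC*, 2024.

Fredman, M. L. and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM*, 34, 1987.

Gamarnik, D., D. Shah and Y. Wei. Belief propagation for min-cost network flow: convergence and correctness. *Oper. Res.*, 60, 2012.

Holm, J., K. de Lichtenberg and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM*, 48, 2001.

King, V., S. Rao and R. E. Tarjan. A faster deterministic maximum flow algorithm. *J. Algorithms*, 17, 1994.

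Mądry, A. Fast approximation algorithms for cut-based problems in undirected graphs. *Proc. FOCS*, 2010.

Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

Miller, G. L., R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *Proc. SPAA*, 2013.

Orlin, J. B. Max flows in $O(nm)$ time, or better. *Proc. STOC*, 2013.

Schrijver, A. Theory of Linear and Integer Programming. Wiley, 1986.

Sun, J. and L. Zhang. On the log-exponential trajectory of linear programming. *J. Global Optim.*, 25, 2003.

Tardos, É. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5, 1985.

Vavasis, S. A. and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74, 1996.

Young, N. E. Sequential and parallel algorithms for mixed packing and covering. *Proc. FOCS*, 2001.
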